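\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Or}{\mathsf O}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathrm R}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SOA}{\mathsf{SOA}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{argmax}

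\title{The Approximation Threshold for Robust Learning\\ with an Attack Oracle Is $2-2/k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely a learner can approach the best robust risk in a hypothesis class when it sees the perturbation set only through polynomially many calls to a perfect attack oracle. With $k$ labels, the optimal approximation factor is exactly $2-2/k$. A number of calls linear in the Littlestone dimension attains it. For $k\ge3$, every smaller factor requires exponentially many calls. This holds even if the learner is improper and knows the distribution, the hypotheses are linear, and the perturbations form a ball in an unknown norm. We also identify a parameter that determines, up to polynomial factors, the oracle complexity of each online learnable class on an infinite domain.
\end{abstract}

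\section{Introduction}

We study agnostic learning under test-time attacks. Each instance $x\in\X$ has a set $\U(x)\subseteq\X$ of allowed perturbations, and a predictor is robustly correct on $(x,y)$ if it predicts $y$ throughout $\U(x)$. In the model of \citet{MHS21}, the learner is not told $\U$. It may submit a predictor and an example to a \emph{perfect attack oracle}, which finds a misclassified perturbation whenever one exists.

Let $\OPT$ be the best robust risk in a hypothesis class $\Hc$. For binary labels, \citet{MHS21} give two agnostic learners. One reaches $\OPT+\eps$ with exponentially many oracle calls. The other makes polynomially many calls and guarantees only $2\,\OPT+\eps$. Their lower bounds concern the realizable case and are at most linear in the Littlestone dimension, so they do not say whether this loss of accuracy is necessary.

\begin{framed}
\centering
\textbf{Main Question:}\\
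Does a polynomial budget of attacks force a multiplicative loss in robust risk?\\
If so, what is the best approximation factor?
\end{framed}

The answer depends on the number $k$ of labels. With two labels there is no loss. With three labels the best factor is $4/3$, and in general it is $2-2/k$. Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Labels & Factor $\alpha$ & Oracle calls & Reference\\
\midrule
$k=2$ & $2$ & $\tilde O(L^2)$ & \citet{MHS21}\\
$k=2$ & $1$ & $2^{\mathrm{poly}(\mathrm{vc},\mathrm{vc}^*)}L$ & \citet{MHS21}\\
\midrule
$k\ge2$ & $2-2/k$ & $O(L)$ & Theorem~\ref{thm:upper}\\
$k\ge3$ & below $2-2/k$ & $\Omega(2^L)$ for some classes & Theorem~\ref{thm:finite}\\
$k\ge3$ & below $2-2/k$ & $2^{\Omega(n)}$ for linear predictors on $\R^{O(n)}$ & Theorem~\ref{thm:linear}\\
$k\ge2$ & $1$ & $2^{O(G)}L$ & Theorem~\ref{thm:graph}\\
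\bottomrule
\end{tabular}
\caption{Oracle calls for robust risk $\alpha\,\OPT+\eps$, with $k$, $\alpha$ and a small $\eps$ held fixed. Here $L$ is the Littlestone dimension, $G$ is the graph dimension, and $\mathrm{vc},\mathrm{vc}^*$ are the primal and dual VC dimensions.}
\label{tab:results}
\end{table}

\paragraph{A sharp threshold}
In Section~\ref{sec:threshold} we attain the factor $2-2/k$ by voting with a randomly chosen default label. We then show that, on some classes, improving this factor by any constant takes $\Omega(|\Hc|)$ calls. Up to a constant, that is the cost of attacking every hypothesis separately. An exponential bound persists for linear predictors and norm balls. In these instances some hypothesis is robustly correct on almost half of the distribution, yet a learner with polynomially many calls cannot noticeably beat a constant prediction. The lower bounds use no computational assumptions.

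\paragraph{The complexity of a given class}
In Section~\ref{sec:char} we explain which classes are hard. We define a \emph{rounding number}, which measures the precision needed to turn an ensemble of hypotheses into one robust predictor. It bounds the oracle complexity from both sides, at every factor $\alpha\in[1,2]$. It also yields a learner with factor $1$ whose cost is exponential only in the graph dimension, the multiclass counterpart of the VC dimension.

\paragraph{Related Work}
The closest work is that of \citet{MHS21}, and our first algorithm refines their Weighted Majority learner. For binary labels and known $\U$, \citet{M26} and \citet{HS26} have since shown that the sample complexity is linear in the VC dimension. The agnostic learner of \citet{HS26} tunes a threshold on an ensemble's score, and for $k=2$ our rounding is a threshold of this kind. \citet{M26} also reduces the attack complexity of sample-efficient realizable learning to $\mathrm{poly}(\mathrm{vc},\mathrm{vc}^*)L$. He proves an $\Omega(\mathrm{vc}^*)$ lower bound for a different oracle, robust empirical risk minimization, in a setting where the class is hidden. Here the class is known and $\U$ is hidden. \citet{A26} studies robust learning in an online model.

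For known $\U$, \citet{Dai23} analyze the optimal multiclass robust loss through conflict hypergraphs, whose fractional solutions describe randomized classifiers. Our lower bounds start from a gap between fractional and integral solutions, but their benchmark is a single deterministic member of $\Hc$. To our knowledge, no superpolynomial lower bound was previously known for the perfect attack oracle on classes of polynomial Littlestone dimension.

The number $2-2/k$ and rounding with one favored part are classical for vertex cover in $k$-colored graphs \citep{H83}. \citet{EVW13} prove the same threshold for submodular multiway partition with a value oracle. Their hardness is one of optimization. In our problem, polynomially many calls suffice to fit any sample as well as $\Hc$ does (Proposition~\ref{prop:fit}), and the hard part is to generalize. Our constructions borrow the biased long code \citep{DS05,KR08} and the hidden caps used in oracle lower bounds for convex bodies \citep{B01}. Our characterization follows a pattern used for statistical queries by \citet{F17}: no-regret learning gives the upper bound, and a reference instance gives the lower bound.

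\section{Preliminaries}

Let $k\ge2$ and $\Hc\subseteq[k]^\X$. For $\U:\X\to2^\X$ and a distribution $\D$ on $\X\times[k]$, define
\[
\ell_\U(g;x,y)=\ind[\exists z\in\U(x):g(z)\ne y],\qquad
\Risk_\U(g;\D)=\E_{(x,y)\sim\D}\ell_\U(g;x,y),
\]
and $\OPT=\inf_{h\in\Hc}\Risk_\U(h;\D)$. We say that $g$ \emph{fails on} $(Z,y)$ if $g(z)\ne y$ for some $z\in Z$. Empty suprema are zero, and we make the usual measurability assumptions.

\begin{defn}[Perfect attack oracle, \citealp{MHS21}]
A perfect attack oracle for $\U$ is a fixed function $\Or$ of queries $(g,(x,y))$, where $g:\X\to[k]$ is any predictor. If $\ell_\U(g;x,y)=0$, it says so. Otherwise it returns some $z\in\U(x)$ with $g(z)\ne y$.
\end{defn}

To \emph{test} a set $Z\subseteq\X$ at $(x,y)$ is to query a predictor that equals $y$ exactly on $Z$. The test passes if $\U(x)\subseteq Z$, and otherwise returns a point of $\U(x)\setminus Z$.

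\begin{defn}[Approximate robust learning]
A learner is $(\alpha,\eps)$-\emph{approximate} for $\Hc$ if, for every $\D$, $\U$ and perfect attack oracle, it uses an iid sample and the oracle to output $\hat h:\X\to[k]$ with
\[
\E\,\Risk_\U(\hat h;\D)\le\alpha\,\OPT+\eps.
\]
Let $T_{\alpha,\eps}(\Hc)$ be the least worst-case number of calls of such a learner, with no limit on the sample size. Let $T^*_{\alpha,\eps}(\Hc)\le T_{\alpha,\eps}(\Hc)$ be the same quantity for learners that are given $\D$.
\end{defn}

Throughout, $\alpha\in[1,2]$ and $\eps\in(0,1)$. The learner may be randomized, but its output is a deterministic predictor that the attacker knows. Stating guarantees in expectation is only a convenience. A guarantee with confidence $1-\delta$ implies one in expectation with $\eps+\delta$. Conversely, $O(\log(1/\delta)/\eps)$ runs followed by validation give confidence $1-\delta$ and additive error $O(\eps)$.

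\paragraph{Dimensions and online learning}
Consider complete binary trees whose internal nodes carry instances, and in which the two edges leaving a node carry distinct labels. The \emph{Littlestone dimension} $L=\lit(\Hc)$ is the largest depth of such a tree with every branch consistent with some $h\in\Hc$. Thus $L\le\log_2|\Hc|$. We assume $1\le L<\infty$. The Standard Optimal Algorithm maps a labeled sequence $\sigma$ to a predictor $\SOA(\sigma)$, and makes at most $L$ mistakes on any sequence consistent with $\Hc$ \citep{L88,DSBS15}. We extend it arbitrarily to other sequences. The \emph{graph dimension} $G$ is the VC dimension of $\{(z,y)\mapsto\ind[h(z)\ne y]:h\in\Hc\}$.

We also use Hedge. With $K$ experts and any $m$ loss vectors in $[0,1]^K$, its distributions have total expected loss within $\sqrt{(m\ln K)/2}$ of the best expert \citep[Theorem~2.2]{CL06}.

\section{The Approximation Threshold}
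\label{sec:threshold}

\paragraph{Summary of Results}
Theorem~\ref{thm:upper} attains the factor $2-2/k$ for every class. Theorems~\ref{thm:finite} and~\ref{thm:linear} rule out smaller factors, and Corollary~\ref{cor:threshold} states the resulting dichotomy. Proposition~\ref{prop:fit} shows that there is no such barrier to fitting the training sample.

\subsection{An algorithm at the threshold}

\begin{thm}\label{thm:upper}
For every class $\Hc$, Algorithm~1 is $(2-2/k,\eps)$-approximate with:
\begin{enumerate}
\item Sample complexity $m=O\big(L\log(2/\eps)/\eps^2\big)$.
\item Oracle complexity $m\lceil\log_2(4/\eps)\rceil$.
\end{enumerate}
The implied constant does not depend on $k$.
\end{thm}

\begin{framed}
\noindent\textbf{Algorithm 1: Voting with a Default Label}

\smallskip\noindent
\textbf{Input:} examples $(x_1,y_1),\dots,(x_m,y_m)$ and a perfect attack oracle.

\smallskip\noindent
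Run Hedge with one expert for each $J\subseteq[m]$ with $|J|\le L$. In round $t$:
\begin{enumerate}
\item Let $f_{J,t}$ be $\SOA$ applied to the pairs $(z_s,y_s)$ with $s\in J$, $s<t$ and $z_s$ defined. Let $p_t(y\mid z)$ be the Hedge probability of $\{J:f_{J,t}(z)=y\}$.
\item Set $[u,v]=[0,1]$ and repeat the following $\lceil\log_2(4/\eps)\rceil$ times. With $\theta=(u+v)/2$, test $\{z:1-p_t(y_t\mid z)\le\theta\}$ at $(x_t,y_t)$. If the test passes, set $v=\theta$. Otherwise set $u=\theta$ and let $z_t$ be the returned point.
\item Give expert $J$ the loss $\ind[f_{J,t}(z_t)\ne y_t]$, or zero if $z_t$ is undefined.
\end{enumerate}
\textbf{Output:} draw $t\in[m]$, $c\in[k]$ and $\tau\in(1/2,1)$ uniformly and independently. On input $z$, predict the label $y$ with $p_t(y\mid z)\ge\tau$ if there is one, and $c$ otherwise.
\end{framed}

The proof is in Appendix~\ref{app:upper}. Bisection makes the oracle find a perturbation that fools nearly as much of the ensemble as any perturbation can. The regret bound then shows that this fraction is about $\OPT$ or less on average. A majority vote could double it, and the default label reduces the factor to $2-2/k$. The experts are those of \citet{BPS09}, in the multiclass form of \citet{HMRST23}.

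\subsection{Lower bounds on oracle complexity}

For a finite class, evaluating every hypothesis on $O(\log|\Hc|/\eps^2)$ examples gives factor $1$. Immediately below the threshold, this exhaustive search is nearly optimal.

\begin{thm}\label{thm:finite}
Let $k,N\ge3$, and let $\Hc$ consist of the $N$ coordinate functions on $\X=[k]^N$. If $0<\gamma\le1-2/k$ and $\alpha=2-2/k-\gamma$, then
\[
T^*_{\alpha,\gamma/16}(\Hc)\ge\frac{\gamma^3N}{256}-1.
\]
\end{thm}

This class has dimension $L\le\log_2N$, but its instances have $N$ coordinates and its perturbation sets are unstructured. The next result removes both features. Let $\mathrm{Lin}_{k,n}$ consist of the predictors $x\mapsto\argmax_y\langle v_y,x\rangle$ on $\R^{k(n+1)}$ with all weights in $\{-1,0,1\}$ and ties broken toward the smaller label. Its Littlestone dimension is $O(k^2n)$.

\begin{thm}[Linear predictors and an unknown norm]\label{thm:linear}
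Let $k,n\ge3$, $\gamma\in(0,1/2)$ and $\lambda\in(0,1]$. There is a distribution $\D$ with the following property. For every learner that knows $\D$ and makes at most $T$ calls, there are a norm with unit ball $B$ and a perfect attack oracle for $\U(x)=x+B$ such that
\begin{align*}
\min_{h\in\mathrm{Lin}_{k,n}}\Risk_\U(h;\D)&\le\lambda\Big(\frac12+\gamma\Big),\\
\E\,\Risk_\U(\hat h;\D)&\ge\lambda\Big(1-\frac1k-\gamma\Big)-2k^2(T+1)\exp\Big(-\frac{\gamma^2n}{\ln(2/\gamma)}\Big).
\end{align*}
\end{thm}

The ratio of the leading terms tends to $2-2/k$ as $\gamma\to0$. Since $\lambda$ is arbitrary, the barrier also applies when $\OPT$ is a small constant.

Both proofs are in Appendix~\ref{app:lower}, and they share a plan. We build a reference perturbation set under which the examples of any two labels can be moved to a common set of points. Each predictor must give up at least half of that set for one of the two labels. A concentration inequality then shows that almost every example of that label can be attacked. At most one label escapes, so every predictor has risk about $1-1/k$ or more.

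Next we choose a random hypothesis and delete attacks on it until it is robustly correct on almost half of the examples. Any particular perturbation is deleted with very small probability. The oracle can therefore almost always repeat its reference answers, and the learner never finds out which hypothesis was protected.

\begin{cor}\label{cor:threshold}
Fix $k\ge3$, $\alpha\in[1,2]$ and a sufficiently small $\eps>0$. As $d\to\infty$,
\[
\sup_{\Hc:\,\lit(\Hc)\le d}T_{\alpha,\eps}(\Hc)=
\begin{cases}
O(d)&\text{if }\alpha\ge2-2/k,\\
2^{\Theta(d)}&\text{if }\alpha<2-2/k.
\end{cases}
\]
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:upper}, Theorem~\ref{thm:finite} with $N=2^d$, and Theorem~\ref{thm:graph} below.
\end{proof}

\subsection{Fitting the sample is easy}

\begin{prop}\label{prop:fit}
For every class $\Hc$ and any $m$ examples, $m^2(L+1)$ calls suffice to find a predictor whose empirical robust risk is at most that of every $h\in\Hc$.
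\end{prop}

The predictor is assembled from separators for pairs of examples (Appendix~\ref{app:upper}). In the instances above, then, a small sample contains enough information to learn, and few calls are enough to fit that sample. Nevertheless, every method that fits it with few calls can be made to overfit.

\subsection{Gaps and Open Questions}

The exponent in Theorem~\ref{thm:linear} vanishes as the factor approaches $2-2/k$, whereas Theorem~\ref{thm:finite} loses only a polynomial in $\gamma$. We do not know whether the transition is really more gradual for linear predictors. We have also not determined the optimal dependence on $\eps$ in Corollary~\ref{cor:threshold}.

\section{The Oracle Complexity of a Given Class}
\label{sec:char}

Section~\ref{sec:threshold} concerns the worst class of a given dimension. Particular classes can be much easier.

\begin{framed}
\centering
\textbf{Questions:}\\
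Which classes admit a given approximation factor with few calls?\\
How many calls can unlimited data save?
\end{framed}

An \emph{ensemble} is a finitely supported distribution $P$ on $\Hc$. For $W\subseteq\supp P$, $y\in[k]$ and $\eta>0$, put
\begin{equation}\label{eq:Z}
Z_\eta(P,W,y)=\big\{z\in\X:\ P(\{h\in W:h(z)\ne y\})\le\eta\big\}.
\end{equation}
Think of $W$ as the hypotheses that have survived the attacks on an example so far. Then $Z_\eta(P,W,y)$ consists of the attacks that would eliminate at most $\eta$ more mass.

\begin{defn}[Rounding number]
An $(\alpha,\eps,\eta)$-\emph{rounding} of $P$ is a finitely supported distribution $Q$ on predictors such that, for all $W\subseteq\supp P$ and $y\in[k]$,
\[
\Pr_{g\sim Q}\big[g\text{ fails on }(Z_\eta(P,W,y),y)\big]\le\alpha\,(1-P(W))+\eps.
\]
The \emph{rounding number} $\rho_{\alpha,\eps}(\Hc)$ is the least integer $r\ge1$ for which every ensemble has an $(\alpha,\eps,1/r)$-rounding.
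\end{defn}

The rounding number is determined by $\Hc$, $\alpha$ and $\eps$ alone. It is finite by Theorem~\ref{thm:graph}.

\begin{thm}[Characterization]\label{thm:char}
For every class $\Hc$:
\begin{enumerate}
\item With $\rho=\rho_{\alpha,\eps}(\Hc)$, there is an $(\alpha,2\eps)$-approximate learner that uses
\[
m=O\Big(\frac{L\log(k\rho)\log(2/\eps)}{\eps^2}\Big)
\]
examples and at most $\rho m$ calls.
\item If $\X$ is infinite, then $T^*_{\alpha,\eps}(\Hc)\ge\eps\,\rho_{\alpha,2\eps}(\Hc)-2$.
\end{enumerate}
\end{thm}

This limits the value of extra data on an infinite domain. If $T\ge1$ calls suffice for $(\alpha,\eps)$ when $\D$ is known, then $\tilde O(TL/\eps^3)$ calls and $\tilde O(L/\eps^2)$ examples suffice for $(\alpha,4\eps)$. Here $\tilde O$ hides logarithms of $k$, $T$ and $1/\eps$.

\begin{thm}\label{thm:graph}
Every class satisfies $\rho_{\alpha,\eps}(\Hc)\le\rho_{1,\eps}(\Hc)\le2^{O(G/\eps^2)}$. Consequently,
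\[
T_{1,\eps}(\Hc)\le2^{O(G/\eps^2)}L\log k\le2^{O(L\log k/\eps^2)}.
\]
\end{thm}

The exponential dependence on $G$ is necessary for $k\ge3$, since the class in Theorem~\ref{thm:finite} has $G,L\le\log_2N$.

The proofs are in Appendix~\ref{app:char}. The learner in Theorem~\ref{thm:char} keeps asking for an attack that eliminates more than $1/\rho$ of its ensemble. Once there is none, the remaining attacks all lie in a set of the form \eqref{eq:Z}, which a rounding handles. Conversely, when no rounding exists, the minimax theorem supplies a hard distribution.

\paragraph{Gaps and Open Questions}
The two sides of Theorem~\ref{thm:char} differ by a factor $\tilde O(L/\eps^3)$ and by a constant factor in $\eps$. It would be useful to close this gap, and to find structural conditions on a multiclass $\Hc$ that make $\rho_{1,\eps}(\Hc)$ polynomial.

\section{Discussion}

In the realizable case, every attack is a correctly labeled example for the target, so a mistake bound limits the number of attacks the learner needs. In the agnostic case, polynomially many attacks still produce a good ensemble. With two labels, that ensemble can be rounded with no loss. With three or more labels rounding loses a factor, and avoiding the loss can be as expensive as a search through the whole class.

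One consequence concerns reductions. Binary Littlestone classes admit factor $1$ by Theorem~\ref{thm:upper}. Yet no reduction from multiclass to binary learning that makes polynomially many attack calls can preserve this factor, whether it uses one-versus-all, all pairs or any other scheme. Another consequence concerns the choice of oracle. Our hard classes are finite, so one call to a robust empirical risk minimizer on a small sample learns them. It is natural to look for a form of access between these two that is realistic for an attacker to provide and that removes the factor $2-2/k$.

\appendix

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:fit}}
\label{app:upper}

\begin{lem}\label{lem:default}
For each $z$, let $p(\cdot\mid z)$ be a distribution on $[k]$. Obtain $g$ from $p$ using a random $c$ and $\tau$ as in Algorithm~1. For every $Z\subseteq\X$ and $y\in[k]$,
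\[
\Pr[g\text{ fails on }(Z,y)]\le\Big(2-\frac2k\Big)a,
\qquad\text{where }a=\sup_{z\in Z}\big(1-p(y\mid z)\big).
\]
\end{lem}

\begin{proof}
Since $\tau>1/2$, at most one label reaches the threshold at any point. If $\tau\le1-a$, then $y$ reaches it throughout $Z$. If $\tau>a$, then no other label reaches it on $Z$, so $g$ is correct on $Z$ provided that $c=y$.

For $a\le1/2$, failure therefore requires both $c\ne y$ and $\tau>1-a$. This has probability $(1-1/k)2a$. For $a>1/2$, failure requires $c\ne y$ or $\tau\le a$. This has probability $1-1/k+(2a-1)/k$, which is at most $(1-1/k)2a$ because $1/k\le1-1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a_t=\sup_{z\in\U(x_t)}(1-p_t(y_t\mid z))$, and let $b_t$ be Hedge's expected loss in round $t$. Bisection maintains $a_t\le v$. Whenever $u>0$, the point $z_t$ is defined and $1-p_t(y_t\mid z_t)>u$. At the end $v-u\le\eps/4$, so $a_t\le b_t+\eps/4$.

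Fix $h\in\Hc$ and build a set $J$ round by round. Include $t$ if $z_t$ is defined, $h(z_t)=y_t$, and $\SOA$ trained on the earlier rounds of $J$ misclassifies $z_t$. The included examples are consistent with $h$ and each is a mistake of $\SOA$. Hence $|J|\le L$, and $J$ is an expert. In a round outside $J$, this expert incurs a loss only if $h(z_t)\ne y_t$, and then $\ell_\U(h;x_t,y_t)=1$. For $m\ge L$ there are at most $(em/L)^L$ experts, so
\[
\frac1m\sum_t a_t\le\frac1m\sum_t\ell_\U(h;x_t,y_t)+\frac Lm+\sqrt{\frac{L\ln(em/L)}{2m}}+\frac\eps4.
\]
For a suitable $m=O(L\log(2/\eps)/\eps^2)$, the last three terms sum to at most $\eps/2$. Since $p_t$ is independent of $(x_t,y_t)$, Lemma~\ref{lem:default} gives
\[
\E\,\Risk_\U(\hat h;\D)\le\Big(2-\frac2k\Big)\frac1m\sum_t\E a_t
\le\Big(2-\frac2k\Big)\Risk_\U(h;\D)+\eps.
\]
Take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
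For each unordered pair $\{i,j\}$ with $y_i\ne y_j$, run the following truncated form of the CycleRobust procedure of \citet{MHS21}. Start with an empty sequence $\sigma$ and query $\SOA(\sigma)$ on both examples. If it is robustly correct on both, call it $f_{\{i,j\}}$ and declare success. Otherwise append one returned perturbation, with its label, to $\sigma$ and repeat. Stop after $L+1$ iterations. This takes at most $m^2(L+1)$ calls in total. By the mistake bound, a pair succeeds whenever some $h\in\Hc$ is robustly correct on both of its examples.

Let $I\subseteq[m]$ be a largest set in which all differently labeled pairs succeeded. No $h\in\Hc$ is robustly correct on more than $|I|$ examples. For $i\in I$, define
\[
C_i=\{z:f_{\{i,j\}}(z)=y_i\text{ for all }j\in I\text{ with }y_j\ne y_i\}.
\]
Then $\U(x_i)\subseteq C_i$, and $C_i\cap C_j=\emptyset$ whenever $y_i\ne y_j$. So some predictor equals $y_i$ on $C_i$ for every $i\in I$, and it is robustly correct on all of these examples.
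\end{proof}

\section{Lower Bound Proofs}
\label{app:lower}

\begin{lem}[Hidden deletions]\label{lem:hide}
Let $\U_0$ be a perturbation set and let $\omega$ be a random variable with finite support. Suppose that $\U_\omega(x)\subseteq\U_0(x)$ and $\Pr_\omega[z\notin\U_\omega(x)]\le\eta$ for all $x\in\X$ and $z\in\U_0(x)$. Then there are perfect attack oracles $\Or_\omega$ for $\U_\omega$ with the following property. For every $\D$, every learner that knows $\D$ and makes at most $T$ calls to $\Or_\omega$ satisfies
\[
\E_\omega\E\,\Risk_{\U_\omega}(\hat h;\D)\ge\inf_{g:\X\to[k]}\Risk_{\U_0}(g;\D)-(T+1)\eta.
\]
\end{lem}

\begin{proof}
Fix an oracle $\Or_0$ for $\U_0$. Let $\Or_\omega$ give the answer of $\Or_0$ whenever that answer is valid for $\U_\omega$, and a fixed valid answer otherwise. An assertion of robustness always stays valid. So on any fixed query the two oracles differ with probability at most $\eta$.

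Fix the learner's randomness, including any samples from $\D$. Its run with $\Or_0$ determines at most $T$ queries and an output $g_0$, none of which depend on $\omega$. With probability at least $1-T\eta$, its run with $\Or_\omega$ is identical. If $\ell_{\U_0}(g_0;x,y)=1$, any one witnessing perturbation survives with probability at least $1-\eta$. Thus $\E_\omega\Risk_{\U_\omega}(g_0;\D)\ge\Risk_{\U_0}(g_0;\D)-\eta$. Risks lie in $[0,1]$, so replacing $g_0$ by the actual output costs at most $T\eta$. Now average over the learner's randomness.
\end{proof}

\begin{lem}\label{lem:obstruction}
Let $P$ be an ensemble with $|\X|\ge k2^{|\supp P|}$, and let $\mu$ be a distribution on pairs $(W,y)$ with $W\subseteq\supp P$. Suppose that every predictor $g$ satisfies
\[
\Pr_\mu\big[g\text{ fails on }(Z_\eta(P,W,y),y)\big]\ge\alpha\,\E_\mu[1-P(W)]+2\eps.
\]
Then $T^*_{\alpha,\eps}(\Hc)\ge\eps/\eta-1$.
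\end{lem}

\begin{proof}
Choose distinct instances $x_{W,y}$, and let $\D$ be the law of $(x_{W,y},y)$ under $\mu$. Set $\U_0(x_{W,y})=Z_\eta(P,W,y)$, and $\U_0(x)=\{x\}$ elsewhere. For $h\in\supp P$, obtain $\U_h$ as follows: for each $(W,y)$ with $h\in W$, delete from $\U_0(x_{W,y})$ every $z$ with $h(z)\ne y$. By \eqref{eq:Z}, a random $h\sim P$ deletes any given perturbation with probability at most $\eta$.

Put $\beta=\E_\mu[1-P(W)]$. Under $\U_h$, the hypothesis $h$ is robustly correct whenever $h\in W$. Hence $\E_{h\sim P}\Risk_{\U_h}(h;\D)\le\beta$, and an $(\alpha,\eps)$-approximate learner has average risk at most $\alpha\beta+\eps$. If it makes at most $T$ calls, Lemma~\ref{lem:hide} shows that this average is at least $\alpha\beta+2\eps-(T+1)\eta$. Therefore $(T+1)\eta\ge\eps$.
\end{proof}

Write $\nu_s$ for the law of a subset of $[N]$ that contains each element independently with probability $s$. The next lemma is a product-measure case of an inequality of \citet{GP97}. We include the short proof.

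\begin{lem}\label{lem:distance}
Let $\F\subseteq2^{[N]}$ satisfy $\nu_{1/2}(\F)\ge1/2$, and let $\phi(W)=\min_{A\in\F}|W\setminus A|$. For $0<p<1/2$,
\[
\E_{\nu_p}\phi\le\frac{\ln2}{4(1/2-p)}.
\]
\end{lem}

\begin{proof}
Let $I=\ind[\phi=0]$ and $f(s)=\E_{\nu_s}I>0$. Differentiating the product measure gives $f'(s)=\Cov_{\nu_s}(|W|,I)/(s(1-s))$. The function $|W|-\phi(W)=\max_{A\in\F}|W\cap A|$ is increasing in $W$, and $I$ is decreasing. By Harris's inequality their covariance is nonpositive, so
\[
\Cov_{\nu_s}(|W|,I)\le\Cov_{\nu_s}(\phi,I)=-f(s)\E_{\nu_s}\phi.
\]
Since $\phi$ is increasing, it follows that $(\ln f)'(s)\le-4\E_{\nu_p}\phi$ on $[p,1/2]$. Integrate, using $f(p)\le1$ and $f(1/2)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Identify $\Hc$ with $[N]$ and let $P$ be uniform. Note that $k^N\ge k2^N$. Put $p=1/2-\gamma/8$ and $\eta=16/(\gamma^2N)$. Under $\mu$, draw $W\sim\nu_p$ and an independent uniform label $y$.

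Fix a predictor $g$. For $y\ne y'$, let $z(A,y,y')\in[k]^N$ equal $y$ on $A$ and $y'$ elsewhere, and put
\[
\F_{y,y'}=\{A:g(z(A,y,y'))\ne y\}.
\]
Since $z(A,y,y')=z(A^c,y',y)$, every $A$ satisfies $A\in\F_{y,y'}$ or $A^c\in\F_{y',y}$. So one of the two families has $\nu_{1/2}$-measure at least $1/2$. This holds for every pair of labels. Hence all labels $y$ but at most one have some $y'$ with $\nu_{1/2}(\F_{y,y'})\ge1/2$.

For such a $y$, apply Lemma~\ref{lem:distance} to $\F_{y,y'}$. It gives $\E_{\nu_p}\phi\le2/\gamma$, so $\Pr[\phi(W)>\eta N]\le\gamma/8$ by Markov's inequality. If $\phi(W)\le\eta N$, then some $A\in\F_{y,y'}$ has $|W\setminus A|\le\eta N$. The point $z(A,y,y')$ then lies in $Z_\eta(P,W,y)$, and $g$ does not label it $y$. Thus $g$ fails with $\mu$-probability at least $1-1/k-\gamma/8$. On the other hand,
\[
\alpha\,\E_\mu[1-P(W)]+\frac\gamma8
=\alpha\Big(\frac12+\frac\gamma8\Big)+\frac\gamma8
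\le1-\frac1k-\frac\gamma2+\frac\gamma4+\frac\gamma8
=1-\frac1k-\frac\gamma8.
\]
Lemma~\ref{lem:obstruction} with $\eps=\gamma/16$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\nu$ be the uniform measure on the unit sphere $S^{n-1}$, and write $\|\cdot\|$ for the Euclidean norm. We use two standard facts about $a\sim\nu$.
\begin{enumerate}
\item[(a)] If $\nu(A)\ge1/2$, then $\Pr[\mathrm{dist}(a,A)\ge r/\sqrt n]\le2e^{-r^2/2}$ for all $r>0$ \citep[Theorem~14.1.1]{Mat02}.
\item[(b)] If $\|w\|=\sqrt n$ and $n\ge3$, the density of $\langle w,a\rangle$ is at most
\[
\frac{\Gamma(n/2)}{\sqrt{\pi n}\,\Gamma((n-1)/2)}\le\frac1{\sqrt{2\pi}}<\frac12.
\]
\end{enumerate}
Set $M=3\sqrt n$ and $r=\sqrt{2\ln(2/\gamma)}$, so that the bound in (a) equals $\gamma$.

\medskip\noindent\textbf{The distribution and the hypotheses.}
Write an instance as $k$ blocks $(u_y,b_y)\in\R^n\times\R$. Below, unspecified blocks are zero. Let $x(a,y)$ have block $y$ equal to $(2a,2M)$, and let $x_*$ have block $1$ equal to $(0,4M)$. With probability $\lambda$, the distribution $\D$ draws $(x(a,y),y)$ for $a\sim\nu$ and an independent uniform $y$. Otherwise it draws $(x_*,1)$.

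For $w\in\{\pm1\}^n$, define the scores $q_y^w(x)=b_y+\langle w,u_y\rangle$ and the predictor $h_w=\argmax_y q_y^w$. It belongs to $\mathrm{Lin}_{k,n}$.

\medskip\noindent\textbf{The norms.}
For $i\ne j$, let $V_{ij}$ consist of the vectors whose block $i$ is $(s,-M)$ and whose block $j$ is $(s',M)$, where
\[
\|s\|\le3,\qquad\|s'\|\le3,\qquad\|s-s'\|\le2r/\sqrt n.
\]
Let $V_{ij}^w$ be the subset on which also $|\langle w,s-s'\rangle|\le4\gamma$. Let $E$ be the closed Euclidean ball of radius $4\gamma/\sqrt{2(n+1)}$ about the origin. Define
\[
B_0=\conv\Big(E\cup\bigcup_{i\ne j}V_{ij}\Big),\qquad
B_w=\conv\Big(E\cup\bigcup_{i\ne j}V_{ij}^w\Big)\subseteq B_0.
\]
We have $-V_{ij}^w=V_{ji}^w$. So $B_w$ is a compact, convex and symmetric neighborhood of the origin, and is therefore the unit ball of a norm. Put $\U_0(x)=x+B_0$ and $\U_w(x)=x+B_w$.

\medskip\noindent\textbf{The risk of $h_w$ under $\U_w$.}
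Fix $y\ne c$ and consider the linear functional $\Delta=q_y^w-q_c^w$. We claim that
\begin{equation}\label{eq:support}
\Delta\ge-2M-4\gamma\quad\text{on }B_w.
\end{equation}
On $E$ we have $\Delta\ge-4\gamma$ by Cauchy--Schwarz. On $V_{yc}^w$ we have $\Delta=-2M+\langle w,s-s'\rangle\ge-2M-4\gamma$. On any $V_{ij}$, score $i$ lies in $[-2M,0]$, score $j$ lies in $[0,2M]$, and the other scores vanish. So if $i\ne y$ then $q_y^w\ge0$ and $q_c^w\le2M$, while if $j\ne c$ then $q_c^w\le0$ and $q_y^w\ge-2M$. In both cases $\Delta\ge-2M$. This proves \eqref{eq:support}.

Now $\Delta(x(a,y))=2M+2\langle w,a\rangle$. Hence $h_w$ is robustly correct on $(x(a,y),y)$ whenever $\langle w,a\rangle>2\gamma$. By symmetry and (b), this has probability at least $1/2-\gamma$. Also, $h_w$ is robustly correct on $(x_*,1)$, since $4M>2M+4\gamma$. For every $w$, we conclude that $\Risk_{\U_w}(h_w;\D)\le\lambda(1/2+\gamma)$.

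\medskip\noindent\textbf{Every predictor has large risk under $\U_0$.}
Fix $g$. For $y\ne y'$, let $z(a,y,y')$ have block $y$ equal to $(a,M)$ and block $y'$ equal to $(-a,M)$. Put
\[
A_{y,y'}=\{a\in S^{n-1}:g(z(a,y,y'))\ne y\}.
\]
Since $z(a,y,y')=z(-a,y',y)$, the sets $A_{y,y'}$ and $-A_{y',y}$ cover the sphere. Hence all labels $y$ but at most one have some $y'$ with $\nu(A_{y,y'})\ge1/2$.

Fix such a $y$ and $y'$. By (a), with probability at least $1-\gamma$ over $a$, some $a'\in A_{y,y'}$ satisfies $\|a-a'\|<r/\sqrt n$. The difference $z(a',y,y')-x(a,y)$ then belongs to $V_{yy'}$, with $s=a'-2a$ and $s'=-a'$. So $g$ is not robustly correct on $(x(a,y),y)$. It follows that
\[
\Risk_{\U_0}(g;\D)\ge\lambda(1-1/k)(1-\gamma)\ge\lambda(1-1/k-\gamma).
\]

\medskip\noindent\textbf{The deletions are hidden.}
The sets $E$ and $V_{ij}$ are convex. Any fixed $\delta\in B_0$ is therefore a convex combination of one point of $E$ and one point of each $V_{ij}$. Draw $w$ uniformly from $\{\pm1\}^n$. By Hoeffding's inequality, the chosen point of $V_{ij}$ lies outside $V_{ij}^w$ with probability at most
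\[
2\exp\Big(-\frac{(4\gamma)^2}{2(2r/\sqrt n)^2}\Big)=2\exp\Big(-\frac{\gamma^2n}{\ln(2/\gamma)}\Big).
\]
A union bound gives $\Pr_w[\delta\notin B_w]\le\eta$ for $\eta=2k^2\exp(-\gamma^2n/\ln(2/\gamma))$. Lemma~\ref{lem:hide} now gives the stated lower bound on average over $w$, and hence for some $w$.
\end{proof}

\section{Proofs for Section~\ref{sec:char}}
\label{app:char}

\begin{lem}[\citealp{HLM21}, Main Result III]\label{lem:hlm}
Let $\C$ be a $\{0,1\}$-valued class of Littlestone dimension at most $D$, and let $m\ge D\ge1$. There is an online learner that chooses, before each round, an average $\bar c_t$ of finitely many members of $\C$, such that for every sequence $(\xi_t,b_t)_{t\le m}$ with $b_t\in\{0,1\}$,
\[
\sum_t|\bar c_t(\xi_t)-b_t|\le\min_{c\in\C}\sum_t|c(\xi_t)-b_t|+O\big(\sqrt{Dm\ln(em/D)}\big).
\]
\end{lem}

\begin{lem}\label{lem:lossclass}
For a list $F$ of at most $r$ instances, let $c_g(F,y)=\ind[g\text{ fails on }(F,y)]$. The class $\C_r=\{c_h:h\in\Hc\}$ has Littlestone dimension $O(L\log(kr))$. In particular, $G=O(L\log k)$.
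\end{lem}

\begin{proof}
Take a tree of depth $D\ge L$ shattered by $\C_r$, and a branch realized by $c_h$. Walk down the branch while maintaining a sequence $\sigma$, initially empty. Suppose that $c_{\SOA(\sigma)}(F,y)\ne c_h(F,y)$ at the current node $(F,y)$. Then $\SOA(\sigma)$ and $h$ disagree on some $z\in F$. Append $(z,h(z))$ to $\sigma$, and record the depth, the position of $z$ in $F$, and $h(z)$.

By the mistake bound there are at most $L$ records. They determine the branch, because they let us replay the walk. Hence
\[
2^D\le\sum_{j\le L}\binom Dj(kr)^j\le(ekrD/L)^L,
\]
which gives $D=O(L\log(kr))$. Finally, $G$ is the VC dimension of $\C_1$, which is at most its Littlestone dimension.
\end{proof}

For a fixed ensemble $P$ there are finitely many pairs $(W,y)$, so predictors have finitely many patterns of failure on them. By the finite minimax theorem, $P$ has an $(\alpha,\eps,\eta)$-rounding if and only if, for every distribution $\mu$ on these pairs, some predictor $g$ satisfies
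\begin{equation}\label{eq:dual}
\Pr_\mu\big[g\text{ fails on }(Z_\eta(P,W,y),y)\big]\le\alpha\,\E_\mu[1-P(W)]+\eps.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\textbf{Upper bound.}
Run the learner of Lemma~\ref{lem:hlm} on $\C_\rho$. Write its prediction in round $t$ as $\bar c_t=\E_{h\sim P_t}c_h$ for an ensemble $P_t$. On the example $(x_t,y_t)$, start with an empty list $F$ and repeat the following step. Put
\[
W=\{h\in\supp P_t:h(z)=y_t\text{ for all }z\in F\}
\]
and test $Z_{1/\rho}(P_t,W,y_t)$ at $(x_t,y_t)$. Stop if the test passes, and otherwise append the returned point to $F$.

Each appended point reduces $P_t(W)$ by more than $1/\rho$. So there are fewer than $\rho$ such points and at most $\rho$ calls. The final values $F_t$ and $W_t$ satisfy
\begin{equation}\label{eq:contained}
F_t\subseteq\U(x_t)\subseteq Z_{1/\rho}(P_t,W_t,y_t).
\end{equation}
Give the online learner the point $(F_t,y_t)$ with target $0$. Its loss is $1-P_t(W_t)$, while the loss of $c_h$ is at most $\ell_\U(h;x_t,y_t)$. For the stated $m$, Lemmas~\ref{lem:hlm} and~\ref{lem:lossclass} therefore give
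\[
\frac1m\sum_t\E[1-P_t(W_t)]\le\OPT+\eps/2.
\]
Choose $t\in[m]$ uniformly, and draw the output from an $(\alpha,\eps,1/\rho)$-rounding of $P_t$. This rounding depends only on the examples before round $t$. By \eqref{eq:contained},
\[
\E\,\Risk_\U(\hat h;\D)\le\frac\alpha m\sum_t\E[1-P_t(W_t)]+\eps\le\alpha\,\OPT+2\eps.
\]

\medskip\noindent\textbf{Lower bound.}
Let $r=\rho_{\alpha,2\eps}(\Hc)-1$. We may assume that $r\ge1$. Some ensemble $P$ has no $(\alpha,2\eps,1/r)$-rounding. By \eqref{eq:dual}, some $\mu$ satisfies the hypothesis of Lemma~\ref{lem:obstruction} with $\eta=1/r$. Thus $T^*_{\alpha,\eps}(\Hc)\ge\eps r-1\ge\eps\,\rho_{\alpha,2\eps}(\Hc)-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Fix $P$ and $\mu$. We verify \eqref{eq:dual} with $\alpha=1$. As in the bagging arguments of \citet{M26} and \citet{HS26}, we average over samples first, so that the attacks can be fixed before we apply uniform convergence.

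Let $S=(e_1,\dots,e_n)\sim\mu^n$, where $e_i=(W_i,y_i)$. The sets $W_i$ cut $\supp P$ into at most $2^n$ cells. Let $C_S(h)$ be the cell containing $h$. For $h\in\supp P$, put
\[
P_h=\E_S\,P(\,\cdot\mid C_S(h)),
\]
and let $g_h$ be the plurality vote of $P_h$. Let $E_h$ be the set of pairs $e=(W,y)$ such that $h\in W$ and $g_h$ fails on $(Z_\eta(P,W,y),y)$. For each $e\in E_h$, fix a point $z_h(e)$ that witnesses the failure. Define
\[
f_{h,h'}(e)=\ind\big[e\in E_h\text{ and }h'(z_h(e))\ne y\big].
\]
A label that loses a plurality vote has weight at most $1/2$. Hence
\[
\tfrac12\mu(E_h)\le\E_{h'\sim P_h}\E_\mu f_{h,h'}
=\E_S\,\E_{h'\sim P(\cdot\mid C_S(h))}\E_\mu f_{h,h'}.
\]

For fixed $h$, the class $\{f_{h,h'}:h'\in\supp P\}$ does not depend on $S$ and has VC dimension at most $G$. The standard VC bound \citep[Chapters~3 and~4]{DL01} gives, for an absolute constant $C$,
\[
\E_S\max_{h'}\Big(\E_\mu f_{h,h'}-\frac1n\sum_i f_{h,h'}(e_i)\Big)\le C\sqrt{G/n}.
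\]
If $e_i\notin E_h$, then $f_{h,h'}(e_i)=0$. If $e_i\in E_h$, then $C_S(h)\subseteq W_i$, and \eqref{eq:Z} gives
\[
\E_{h'\sim P(\cdot\mid C_S(h))}f_{h,h'}(e_i)\le\frac{\eta}{P(C_S(h))}.
\]
For every $S$, the mean of $1/P(C_S(h))$ over $h\sim P$ is the number of nonempty cells. Combining these bounds,
\[
\E_{h\sim P}\,\mu(E_h)\le2^{n+1}\eta+2C\sqrt{G/n}.
\]
This is at most $\eps$ when $n=\lceil16C^2G/\eps^2\rceil$ and $\eta\le\eps2^{-n-2}$.

The failure probability of $g_h$ under $\mu$ is at most $\Pr_\mu[h\notin W]+\mu(E_h)$. Its average over $h\sim P$ is thus at most $\E_\mu[1-P(W)]+\eps$, and some $g_h$ satisfies \eqref{eq:dual}. Therefore $\rho_{1,\eps}(\Hc)\le\lceil2^{n+2}/\eps\rceil=2^{O(G/\eps^2)}$. A rounding for factor $1$ is also a rounding for every $\alpha\ge1$. The bounds on $T_{1,\eps}(\Hc)$ follow from the first part of Theorem~\ref{thm:char}, applied with $\eps/2$, and from Lemma~\ref{lem:lossclass}.
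\end{proof}

\end{document}
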